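# A Jamming Transition in a Time-Varying Priority Queue with Random Distractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a queuing model of Jo, Pan and Kaski, a task of age $a$ has priority $x(a/d)^\beta$, with $x$ uniform on $(0,1)$, and competes at each step with a fresh task of random priority. Its waiting time has tail exponent $\alpha=2+\beta$. We ask what happens when such tasks keep arriving as a Poisson stream of rate $\lambda<1$, with $d\ge1$ and the highest priority always executed. Every task is still executed. For $\beta\ge1$ we prove that $\alpha=2+\beta$ at every such rate. For $0<\beta<1$ there is a threshold $\lambda_c$ of order $d^{-\beta/(1+\beta)}$, which lies strictly below capacity if $\beta\le1/2$ or if $d$ is large. Whenever $\lambda_c<1$, the transition is sharp and continuous, with $\alpha=2+\beta$ below $\lambda_c$, $\alpha=2$ at $\lambda_c$, and $\alpha=1+\beta$ above it. The mean backlog is respectively bounded, logarithmic and algebraic in time.

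## I. Introduction

People deal with most of their obligations quickly and leave a few pending for a very long time. Records of e-mail and letters show waiting times $\tau$ with broad distributions, usually summarized as $P(\tau)\sim\tau^{-\alpha}$ [1,2]. Priority queues explain such tails by competition among tasks. With priorities fixed in time, they give $\alpha=1$ for a list of fixed length [3] and $\alpha=3/2$ for an open list loaded at or above capacity [4].

Priorities that grow with age were introduced into queuing theory by Kleinrock [5], and their waiting time distributions were obtained by Stanford, Taylor and Ziedins [6]. Nonlinear growth and heavy load have also been analyzed [7,8]. In these systems the server works whenever a customer is present, so congestion sets in only at capacity. Service times that depend on the wait were treated for service in order of arrival in Ref. [9]. Priority thresholds are known in order books and other rank-based models [10–12], where priorities are fixed and items beyond the threshold are stranded forever. In human dynamics, aging was studied by Blanchard and Hongler [13] and by Jo, Pan and Kaski [14]. In the latter model a task must also beat a random distraction, so its priority determines whether the agent works on it at all. For a single task with unbounded power-law increasing priority, Ref. [14] found $\alpha=2+\beta$ by approximation and simulation, and applied this to referees.

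A referee, however, receives more than one manuscript. Here we ask whether the single-task exponent survives when tasks of interest keep arriving. Two effects compete. A slowly maturing task needs many attempts to beat the distractions, and younger tasks may overtake it. On the other hand, a long list tends to contain an urgent task, which keeps the agent working. We show that for sublinear growth this competition can produce a phase transition below capacity. Above the transition nothing is done, in the long run, until its priority has reached a positive floor, although every task eventually gets there. To our knowledge this transition has not been reported.

Section II defines the model, states the result and proves it case by case. Section III discusses its bearing on measured exponents, and Section IV concludes.

## II. Model

Fix $\beta>0$, $d\ge1$ and $0<\lambda<1$. The tasks of interest (type A) are the points $(s,x)$ of a Poisson process of intensity $\lambda$ on $\mathbb Z\times(0,1)$. The task $(s,x)$ competes from step $s+1$ onward, and its priority at step $t$ is $xf(t-s)$, where
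$$f(a)=(a/d)^\beta. \tag{1}$$
At step $t$ there is also a distraction (type B) with an independent priority $r_t$, uniform on $(0,1)$. The competitor of highest priority is executed. The other type-A tasks stay on the list, and the distraction disappears. This is the deterministic, unbounded case of Ref. [14] with a stream of tasks. We omit the cap of the priority at $1$, which has no effect on a single task, so that urgent tasks remain ranked. Ties have probability zero.

The queue *started at* $n$ uses the tasks with $s\ge n$ and the steps $t>n$. Unless stated otherwise, it is started at $0$. Let $M_t$ be the highest type-A priority at step $t$, or $0$ if there is none. The executed priority is $Z_t=\max(M_t,r_t)$.

The dynamics is monotone. Suppose one list contains another and both face the same distraction. If the larger list loses a task belonging to the smaller one, the smaller loses it too, so inclusion is preserved. Following Loynes [15], we let the starting time tend to $-\infty$. Then $M_t$ and $Z_t$ increase to limits $M_t^*$ and $Z_t^*$. These are stationary and ergodic, being shift-covariant functions of an i.i.d. input.

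An added *test task* $(s,x)$ changes nothing until it wins. It is therefore executed at the first $t$ with $xf(t-s)>Z_t$, where $Z$ is computed without it. By the Mecke formula [16], the expectation of a sum over actual tasks equals $\lambda\sum_s\int_0^1dx$ of the corresponding expectation for a test task. As $s\to\infty$, the waiting time of a typical task thus increases in law to the stationary waiting time $\tau$, with
$$\Pr(\tau>t)=\int_0^1dx\,\Pr\big(Z_k^*>xf(k)\text{ for }1\le k\le t\big). \tag{2}$$
The mean number $q(T)$ of type-A tasks left after step $T$ satisfies
$$q(T)\le\lambda\sum_{t=1}^T\Pr(\tau>t). \tag{3}$$

Put $G(y)=\Pr(M^*_0\le y)$ and define
$$g=G(0),\qquad h=\inf\{y\ge0:G(y)>0\}. \tag{4}$$
Thus $g$ is the probability of an empty list and $h$ is the priority floor. By monotonicity, $g$ is nonincreasing and $h$ is nondecreasing in $\lambda$. We call the queue *free* if $g>0$ and *jammed* if $h>0$.

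Below, $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants. The exponent $\alpha$ is defined by $\Pr(\tau>t)\asymp t^{1-\alpha}$.

**Theorem.** *For $\beta>0$, $d\ge1$ and $0<\lambda<1$, every task is executed almost surely. There is $\lambda_c=\lambda_c(\beta,d)\in(0,1]$ with the following properties.*

*(i) If $\lambda<\lambda_c$, then $g>0$, $q(T)$ is bounded, and*
$$\Pr(\tau>t)\sim\frac{(1+\beta)d^\beta}{g}\,t^{-1-\beta}. \tag{5}$$

*(ii) If $\lambda=\lambda_c<1$, then $g=h=0$ and*
$$\Pr(\tau>t)\asymp t^{-1},\qquad q(T)\asymp\ln T,\qquad \Pr(M_t=0)\asymp t^{-\beta}.$$
*Moreover, $g(\lambda')\le C(\lambda_c-\lambda')^\beta$ for $\lambda'\le\lambda_c$, and $h(\lambda')\le C(\lambda'-\lambda_c)^{1-\beta}$ for $\lambda_c\le\lambda'<1$, where $C=C(\beta,d)$.*

*(iii) If $\lambda_c<\lambda<1$, then $h>0$, $q(T)\asymp T^{1-\beta}$, and*
$$\Pr(\tau>t)\sim h\,d^\beta\,t^{-\beta}. \tag{6}$$

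*(iv) If $\beta\ge1$, then $\lambda_c=1$. If $\beta<1$, then $\lambda_c\asymp d^{-\beta/(1+\beta)}$, with constants depending only on $\beta$. If $\beta\le1/2$, then $\lambda_c<1$ for every $d\ge1$.*

In the proof, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\beta,d,\lambda$ unless stated otherwise.

### A. General properties

Call step $t$ *$y$-low* if $Z_t\le y$, *$y$-idle* if $M_t<r_t\le y$, and *empty* if $M_t=0$. Write
$$G_t(y)=\Pr(M_t\le y),\qquad g_t=G_t(0),\qquad H_t(y)=\mathbb E(y-M_t)^+.$$
These decrease in $t$ to $G(y)$, $g$ and $H(y)=\int_0^yG$. For $y\le1$, step $t$ is $y$-low with probability $yG_t(y)$ and $y$-idle with probability $H_t(y)$. We also put
$$L(T)=\sum_{t=1}^Tg_t,\qquad I(T,y)=\sum_{t=1}^TH_t(y),$$
$$W(T)=\sum_{a=1}^T\frac{\lambda}{f(a)},\qquad m_t=\min_{1\le k\le t}Z_k^*.$$
Both $I$ and $W$ are subadditive in $T$. The ratio $I(T,y)/y$ is nondecreasing in $y$ and is at least $L(T)$. By ergodicity, $m_t\downarrow h$ almost surely.

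*Conservation.* Each step is either $1$-idle or executes a type-A task, so
$$I(T,1)=(1-\lambda)T+q(T). \tag{7}$$
Hence $H(1)\ge1-\lambda$ and $h<1$. It follows that $Z_k^*\le1$ infinitely often, so every task is executed. Equation (3) then gives $q(T)=o(T)$, and therefore $H(1)=1-\lambda$. For $a\le b$, the difference $(y-a)^+-(y-b)^+$ is nondecreasing in $y$. Comparing with $y=1$, we obtain for $y\le1$ and $\lambda<\lambda'<1$
$$H_t(y)-H(y)\le q(t)-q(t-1),\qquad H(y;\lambda)-H(y;\lambda')\le\lambda'-\lambda. \tag{8}$$

*Counting.* Let $X$ count the $y$-low, the $y$-idle, or the empty steps in $[1,T]$. Restarting the queue at the $j$th such step gives an independent copy with at least as many later ones. Hence $\Pr(X\ge j+k)\le\Pr(X\ge j)\Pr(X\ge k)$. Since $\mathbb EX\le k\sum_{j\ge0}\Pr(X\ge jk)$, it follows that
$$\Pr(X\ge k)\le\Pr(X\ge1)^k,\qquad \Pr(X<k)\le k/\mathbb EX. \tag{9}$$

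*Poisson structure.* The next property adapts the maximum priority process of Ref. [6]. Let $\mathcal F_t$ record the executed tasks and their priorities up to step $t$. Given $\mathcal F_t$, the tasks left after step $t$ form a Poisson process of intensity $\lambda$ on
$$U_t=\{(s,x):0\le s<t,\ xf(u-s)<Z_u\text{ for all }s<u\le t\}. \tag{10}$$
Indeed, by induction the type-A competitors at step $t$ are Poisson on $U_{t-1}\cup(\{t-1\}\times(0,1))$. Revealing the winner excludes all points of higher priority and leaves those of lower priority Poisson.

Thus $\Pr(M_t\le y\mid\mathcal F_{t-1})=e^{-\nu(y)}$, where $\nu(y)$ is the conditional mean number of type-A competitors above $y$. For $0\le y'\le y$ we have $\nu(y')-\nu(y)\le(y-y')W(t)$. Also $\mathbb E\nu(0)=q(t-1)+\lambda$. These facts and Jensen's inequality give
$$G_t(y')\ge e^{-(y-y')W(t)}G_t(y),\qquad g_t\ge e^{-q(t-1)-\lambda}. \tag{11}$$

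*Restarting.* Fix $\rho$, $t$ and $y\le1$. Call a task left after step $\rho$ *small* if its priority at step $\rho+t$ would be at most $y$. Let $D$ be the number of other tasks left after step $\rho$. Let $X$ count the $y$-idle steps in $(\rho,\rho+t]$ of the queue started at $\rho$. Then, in the original queue,
$$\#\{y\text{-low steps in }(\rho,\rho+t]\}\ge X-D. \tag{12}$$

To see this, let $D_u\ge0$ count the tasks left after step $u$ that are neither small nor on the restarted list. Let $\chi_u$ indicate that $u$ is $y$-idle in the restarted queue. Only a type-A execution in the restarted queue can raise $D_u$, so $\chi_u+D_u-D_{u-1}\le1$. If $u$ is not $y$-low in the original queue, this quantity is at most $0$. Indeed, either both queues execute a distraction above $y$, or the original executes a task that is not small. Summing over $u$, with $D_\rho=D$, proves (12).

### B. Gaps between low steps

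We begin with the level $y=1$. Let $\xi_u$ count the tasks whose priority, if they were never executed, would first exceed $1$ at step $u$. The $\xi_u$ are independent Poisson variables of mean $\lambda$.

Suppose $(n,n+t]$ has no $1$-low step. Let $s\le n$ be the last $1$-low step, or $0$ if there is none. Each step in $(s,n+t]$ executes a task that crossed level $1$ in that interval. The probability of this situation is thus at most $\sum_{\ell\ge t}\Pr(\mathrm{Poisson}(\lambda\ell)\ge\ell)$. Letting $n\to\infty$, we get
$$\Pr(m_t>1)\le Ce^{-ct}. \tag{13}$$

Next we pass to lower levels. For the rest of this subsection, assume that for some $\kappa\in(0,1]$
$$\delta(y,t):=\frac{1+yW(t)}{I(t,y)}\to0\quad\text{as }yt^\kappa\to\infty,\text{ uniformly in }0<y\le1. \tag{14}$$
Fix $n$. Call $s\in[0,n-t]$ a *$(y,t)$-start* if $s$ is $0$ or $y$-low, and $(s,s+t]$ contains no $y$-low step. Let $R(y,t)$ be the mean number of such starts. Their intervals are disjoint, so $tR(y,t)\le n$.

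Consider a $(y,4t)$-start $s$. If $(s+t,s+3t]$ contains no $4y$-low step, then the last time in $[s,s+t]$ that is $0$ or $4y$-low is a $(4y,2t)$-start. Different $s$ give different starts.

Otherwise, let $\rho$ be the first $4y$-low step in $(s+t,s+3t]$. Condition on $\mathcal F_\rho$, on the event that $s$ is a $(y,t)$-start and $\rho$ exists. We bound the mean of $D$ in (12) using (10). Tasks arriving in $[s,\rho)$ contribute at most $4yW(3t)$. A task arriving at $s-a$ contributes only if $y/f(a+4t)<x<y/f(a)$, and these contributions telescope to at most $yW(4t)$. The conditional mean of $D$ is therefore at most $16yW(t)$.

For $s$ to be a $(y,4t)$-start, (12) requires $X\le D$, where $X$ is independent of the past and has mean $I(t,y)$. By (9), this has conditional probability at most $16\delta(y,t)$. The two cases together give
$$R(y,4t)\le R(4y,2t)+16\,\delta(y,t)R(y,t). \tag{15}$$

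Take $y=4^{-j}$ and $t=2^k$, and set $\Phi(y,t)=(yt^\kappa)^2\,tR(y,t)/n$. Choose $K$ such that $\delta\le2^{-11}$ whenever $yt^\kappa\ge K$. For such $y,t$ with $y\le1/4$, Eq. (15) yields
$$\Phi(y,4t)\le\tfrac12\Phi(4y,2t)+\tfrac12\Phi(y,t).$$
If $yt^\kappa<K$, then $\Phi(y,4t)\le16K^2$. We also have $\Phi\le4$ for $t=1,2$, and $\Phi(1,t)\le C$ by (13). Induction on $k$ gives $\Phi\le C$, uniformly in $n$.

If a window $(u,u+t]\subset(0,n]$ has no $y$-low step, then for some $i\ge0$ there is a $(y,2^it)$-start $s$ with $2^it\le u+t-s<2^{i+1}t$. The mean number of these windows is at most $\sum_i2^it\,R(y,2^it)\le Cn(yt^\kappa)^{-2}$. Dividing by $n$ and letting $n\to\infty$, we find
$$\Pr(m_t>y)\le C(yt^\kappa)^{-2}. \tag{16}$$
By monotonicity this extends to all $t\ge1$ and $0<y\le1$.

Finally, keeping only the steps $t<k\le2t$ in (2) gives $\Pr(\tau>2t)\le\int_0^1\Pr(m_t>xf(t))\,dx$. By (13) and (16), assumption (14) therefore implies
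$$h=0,\qquad \Pr(\tau>t)\le Ct^{-\kappa-\beta}. \tag{17}$$

### C. Free and jammed queues

Since $Z_k^*\ge h$, Eq. (2) gives $f(t)\Pr(\tau>t)\ge h$ for $t\ge d$. For an upper bound, fix $\theta\in(0,1)$ and keep only the last $t'=\lfloor(1-\theta)t\rfloor$ steps:
$$f(t)\Pr(\tau>t)\le\theta^{-\beta}\,\mathbb E\min(m_{t'},1)+f(t)\Pr(m_{t'}>1).$$
We use (13), let $t\to\infty$, and then let $\theta\to1$. For all parameter values,
$$f(t)\Pr(\tau>t)\to h. \tag{18}$$
This is Eq. (6) for any jammed queue.

Now suppose $g>0$. Then $I(t,y)\ge gyt$ and $W(t)=o(t)$, so (14) holds with $\kappa=1$. Equations (3) and (17) show that $q$ is bounded.

To obtain the amplitude, substitute $x=v/[tf(t)]$ in (2), with $v$ fixed and $t\ge2v$. Given the past and $M_k^*$, the event $Z_k^*\le xf(k)$ has probability
$$\pi_k=\frac vt\Big(\frac kt\Big)^\beta\mathbf 1\{M_k^*\le xf(k)\}.$$
For any $\eta>0$ and large $t$, the indicator lies between those of $M_k^*=0$ and $M_k^*\le\eta$. The ergodic theorem, summation by parts and right continuity of $G$ give $\sum_{k\le t}\pi_k\to vg/(1+\beta)$ almost surely.

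The product $\prod_{k\le t}\mathbf 1\{Z_k^*>xf(k)\}/(1-\pi_k)$ has mean one. The factor $\prod_{k\le t}(1-\pi_k)^{-1}$ is bounded and tends to $e^{vg/(1+\beta)}$. Hence the integrand of (2) tends to $e^{-vg/(1+\beta)}$.

That integrand is at most
$$\Pr(m_{\lfloor t/2\rfloor}>2^{-\beta}v/t)\le\min(1,Cv^{-2})+Ce^{-ct},$$
and $v$ ranges up to $tf(t)$. Dominated convergence gives $tf(t)\Pr(\tau>t)\to(1+\beta)/g$. This is Eq. (5) for any free queue.

We define $\lambda_c=\sup\{\lambda<1:g(\lambda)>0\}$. Part (i) follows, and the positivity of $\lambda_c$ is shown below.

### D. Linear and superlinear priority

Let $\beta\ge1$. Then $W(t)=O(\ln t)$, and $q(T)=O(\ln T)$ by (3) and (18). For small enough $\eta>0$, Eq. (11) gives
$$G_t(y')\ge c\,t^{-1/2}G(y)\qquad\text{for }0\le y'\le y\le y'+2\eta.$$
If $h>0$, take $\eta<h$, $y'=h-\eta$ and $y=h+\eta$. Then $I(T,h)\ge\eta\sum_{t\le T}G_t(h-\eta)\ge c\sqrt T$. But $H(h)=0$, so (8) gives $I(T,h)\le q(T)$, a contradiction.

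Thus $h=0$. Taking $y'=0$ and $y=\eta$ now gives $L(T)\ge c\sqrt T$, so (14) holds with $\kappa=1/2$. By (3) and (17), $q$ is bounded, and (11) yields $g>0$. Hence $\lambda_c=1$, and $\alpha=2+\beta$ at every $\lambda<1$.

### E. Sublinear priority

From now on $\beta<1$. Put $w(T)=\lambda T/f(T)=\lambda d^\beta T^{1-\beta}$, so that $w\le W\le w/(1-\beta)$. We derive one criterion for each phase, in the manner of the finite-size criteria of percolation theory [17].

*Criterion for a free queue.* As in the balance equations for order books [10], we count executions in two ways. For $y\le1$, the mean number of type-A tasks executed by step $n$ at priority at most $y$ is $\sum_{t\le n}\mathbb E[M_t;M_t\le y]$. A test task $(s,x)$ can be so executed only at a $y$-low step within time $d(y/x)^{1/\beta}$ of its arrival. The same mean is therefore at most
$$\lambda\int_0^1dx\,\min\Big\{n,\ d(y/x)^{1/\beta}\sum_{t\le n}yG_t(y)\Big\}.$$
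We divide by $n$, let $n\to\infty$, and extend the integral to $(0,\infty)$. The result is
$$\frac y2\,[G(y)-G(y/2)]\le\mathbb E[M_0^*;M_0^*\le y]\le\frac{\lambda y}{1-\beta}\,[d\,y\,G(y)]^\beta.$$
When $G(y)>0$, we have $G(y)^{1-\beta}-G(y/2)^{1-\beta}\le[G(y)-G(y/2)]/G(y)^\beta$. When $G(y)=0$, the left side vanishes. Summing over $y,y/2,y/4,\dots$ gives
$$G(y)^{1-\beta}\le g^{1-\beta}+C_\beta\,\lambda\,d^\beta y^\beta, \tag{19}$$
where $C_\beta$ depends only on $\beta$. In particular, with $C$ independent of $\lambda$,
$$g=0\quad\Longrightarrow\quad H(y)\le yG(y)\le Cy^{1/(1-\beta)}\quad(y\le1). \tag{20}$$

*Criterion for a jammed queue.* We show that there are $A\ge1$ and $\varepsilon>0$, depending only on $\beta$, such that the queue is jammed whenever
$$L(T)\le\varepsilon w(T)\quad\text{for some even }T\ge2A/\lambda. \tag{21}$$
Set
$$T_j=2^jT,\qquad \eta_j=(j+1)^{-2},\qquad y_0=A/w(T),\qquad y_{j+1}=y_j/(1+\eta_j)^2.$$
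Then $y_j\ge e^{-\pi^2/3}y_0>y_0/27$. Let $u_j$ be the probability of a $y_j$-low step in $[1,T_j]$. With $\varepsilon=e^{-A/(1-\beta)}/(4A)$, Eqs. (11) and (21) give
$$u_0\le y_0e^{y_0W(T)}L(T)\le1/4.$$

Suppose $u_j\le1/2$. By (9), the mean number of $y_j$-low steps is at most $1$ in $[1,T_j]$, and hence at most $2$ in $[1,2T_j]$. Divide $[T_j,2T_j]$ into $2/\eta_j$ real intervals $[a,b]$ of length $\eta_jT_j/2$. To each interval attach the tasks with
$$0\le s<T_j/2,\qquad y_j/(1+\eta_j)<xf(b-s)\le y_j.$$
This range of $x$ lies in $(0,1]$ because $\lambda T\ge2A$. Since $f(b-s)/f(a-s)\le1+\eta_j$, the priorities of these tasks lie in $(y_{j+1},y_j]$ throughout $[a,b]$. Their number is Poisson, with mean at least
$$\eta_jy_jw(T_j)/8\ \ge\ \mu_j:=A\eta_j2^{j(1-\beta)}/216.$$

If a step in $[a,b]$ is $y_{j+1}$-low, all attached tasks have already been executed, at distinct $y_j$-low steps. Then either fewer than $\mu_j/2$ tasks are attached to that interval, or $[1,2T_j]$ has at least $\mu_j/2$ steps that are $y_j$-low. The inequalities of Chebyshev and Markov give
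$$u_{j+1}\le u_j+\frac{8/\eta_j+4}{\mu_j}.$$
Because $\beta<1$, we can choose $A$ so that these increments sum to at most $1/4$. Then $u_j\le1/2$ for all $j$.

With probability at least $1/2$, therefore, no step is ever $(y_0/27)$-low. Since $Z^*\ge Z$, ergodicity gives $h\ge y_0/27$. On the same event, every test task survives until its priority reaches $y_0/27$, so $q(t)\ge ct^{1-\beta}$. Together with (3) and (18), this shows that (21) implies all the conclusions of part (iii).

### F. Location of the transition

Since $\mathbb E\min(M_0^*,1)=1-H(1)=\lambda$, we have $G(2\lambda)\ge1/2$ for $\lambda\le1/2$. By (19), the queue is free when $\lambda^{1+\beta}d^\beta$ is small enough. Conversely, take $T=2\lceil A/\lambda\rceil\le4A/\lambda$. Since $L(T)\le T$, condition (21) holds if $f(T)\le\varepsilon\lambda$, and hence when $\lambda^{1+\beta}d^\beta$ is large enough. Both bounds depend only on $\beta$, so $\lambda_c\asymp d^{-\beta/(1+\beta)}$.

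Condition (21) fails for all $\lambda<\lambda_c$. For fixed $T$, $L(T)$ is continuous in $\lambda$, and $L(1)>0$. Hence at $\lambda=\lambda_c$,
$$L(T)\ge cT^{1-\beta}\qquad(T\ge1). \tag{22}$$
This holds even if $\lambda_c=1$, because the queue started at $0$ is defined at every rate.

The key step is that (22) improves itself:
$$\frac{I(T,y)}{yT^{1-\beta}}\to\infty\quad\text{as }yT^{1-\beta}\to\infty,\text{ uniformly in }0<y\le1. \tag{23}$$
To prove this, fix $\Lambda\ge1$ and suppose $I(T,y)\le\Lambda yT^{1-\beta}$. We must bound $yT^{1-\beta}$ in terms of $\Lambda$. We may assume $T\ge d$ and $y\ge y_*:=T^{\beta-1}$.

Since $I/y$ is monotone, $I(T,y_*)\le\Lambda$. By (22), there is an integer $K=K(\Lambda)\ge3$ with $I(KT,y_*)\ge3\Lambda$. The mean number of $y_*$-idle steps in $(2T,KT]$ is then at least $\Lambda$. Given that there is one, restarting bounds this mean by $1+K\Lambda\le2K\Lambda$. So there is one with probability at least $1/(2K)$. On that event, every test task with $0\le s<T$ and $x>y_*/f(T)$ is executed by step $KT$, at priority at most $xf(KT)$.

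A top task of priority $Y\le1$ wins with probability $Y$. Hence $\sum_{t\le KT}\Pr(0<M_t\le y/2)$ equals the mean of $\sum1/Y$, taken over the type-A tasks executed by step $KT$ at priorities $Y\le y/2$. The Mecke formula now gives
$$I(KT,y)\ge\frac y2\,\frac{\lambda T}{2K}\int_{y_*/f(T)}^{y/[2f(KT)]}\frac{dx}{xf(KT)}
=\frac{\lambda d^\beta\,yT^{1-\beta}}{4K^{1+\beta}}\,\ln\frac{yT^{1-\beta}}{2K^\beta}.$$
The inequality is trivial if the limits are reversed. The left side is at most $K\Lambda yT^{1-\beta}$ by subadditivity. This bounds the logarithm and proves (23).

Suppose now that $\beta\le1/2$ and $\lambda_c=1$. At $\lambda=1$, Eq. (7) reads $I(T,1)=q(T)$. Tasks of priority at most $1$ contribute at most $W(T)$ to $q(T)$. By the argument for (13), the number of other tasks left is at most $\max_{0\le s\le T}\sum_{s<u\le T}(\xi_u-1)$. Its mean is at most $2\sqrt T$ by Doob's inequality. Thus $I(T,1)\le CT^{1-\beta}$, contradicting (23). This completes part (iv).

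### G. Critical point

Assume $\lambda_c<1$. For $\lambda'\le\lambda_c<\lambda''<1$, Eqs. (8) and (20) give
$$y\,g(\lambda')\le H(y;\lambda')\le Cy^{1/(1-\beta)}+\lambda''-\lambda'.$$
Take $y=(\lambda''-\lambda')^{1-\beta}$ and let $\lambda''\downarrow\lambda_c$. We obtain $g(\lambda')\le C(\lambda_c-\lambda')^\beta$, and in particular $g(\lambda_c)=0$.

Now set $\lambda=\lambda_c$. By (23), assumption (14) holds with $\kappa=1-\beta$. Hence $h=0$ and $\Pr(\tau>t)\le C/t$. Conversely, (20) gives $\Pr(m_t\le y)\le tyG(y)\le1/2$ for $y=\eta t^{\beta-1}$ with $\eta$ small. By (2), $\Pr(\tau>t)\ge c/t$. Thus $\alpha=2$, whatever the value of $\beta$.

By (16), $tyG(y)\ge\Pr(m_t\le y)\ge1/2$ when $yt^{1-\beta}$ exceeds a large constant. With (20), this gives
$$G(y)\asymp y^{\beta/(1-\beta)},\qquad H(y)\asymp y^{1/(1-\beta)}\qquad(0<y\le1). \tag{24}$$
For $\lambda'>\lambda_c$, apply (8) at $y=h(\lambda')$, where $H(y;\lambda')=0$. This yields $h(\lambda')\le C(\lambda'-\lambda_c)^{1-\beta}$.

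Next we bound $L$ from above. Let $y=KT^{\beta-1}$, with $K\ge2$ so large that $\Pr(m_T>y)\le1/2$ and with $T$ so large that $y\le1$. With probability at least $1/2$, the interval $(n,n+T]$ contains a first $y$-low step $\rho$. Apply (12) at $\rho$ with $t=T$. By the telescoping sum used for (15), the conditional mean of $D$ is at most $yW(T)$. Taking expectations and letting $n\to\infty$, we get
$$2TyG(y)\ge\tfrac12\,[I(T,y)-yW(T)].$$
Thus $I(T,y)\le C$ by (24). Since $H_t(y)\ge(y/2)G_t(y/2)$, we conclude, after enlarging $C$ to cover small $T$, that
$$L(T)\le\sum_{t\le T}G_t(T^{\beta-1})\le CT^{1-\beta}. \tag{25}$$

As $g_t$ is monotone, (22) and (25) imply $g_t\asymp t^{-\beta}$. Finally, (8) with $y=\eta t^{\beta-1}$ and $\eta$ small gives
$$q(t)-q(t-1)\ge yg_t-H(y)\ge c/t.$$
Together with (3), this shows $q(T)\asymp\ln T$ and completes part (ii).

### H. Sharpness of the transition

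It remains to show that every $\lambda'\in(\lambda_c,1)$ satisfies (21). We add a sparse independent stream of tasks to the critical queue, a device known in percolation as sprinkling [17].

At $\lambda_c$, let $S_k$ be the $k$th empty step. The empty steps cut the sequence $(Z_t)$ into i.i.d. cycles. By (9) and Markov's inequality,
$$\Pr(S_k>T)\le k/L(T),\qquad \Pr(S_k\le T)\le L(T)/k.$$
Thus the cycles are finite, and $\Pr(S_k^{1-\beta}\le\eta k)\le C\eta$ for $0<\eta<1$. With $T=\lfloor(k/\sqrt\eta)^{1/(1-\beta)}\rfloor$, Eqs. (22) and (25) also give
$$\Pr\Big(\min_{t\le S_k}Z_t\le\frac\eta k\Big)\le\frac{k}{L(T)}+\frac\eta k\sum_{t\le T}G_t\Big(\frac\eta k\Big)\le C\sqrt\eta.$$
Consequently, uniformly in $k$,
$$\Pr\Big(S_k^{1-\beta}\min_{t\le S_k}Z_t\le\eta^2\Big)\le C\sqrt\eta. \tag{26}$$

Now concatenate the cycles backward, placing each one before its predecessor. Let $z_a$ be the minimum of the last $a$ entries of this sequence, and put
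$$V_k=\sum_{a=1}^{S_k}\min\{1,z_a/f(a)\}.$$
The terms are nonincreasing in $a$, so boundedness of $V_k$ would force $a^{1-\beta}z_a\to0$. But $z_{S_k}=\min_{t\le S_k}Z_t$. By (26) and Fatou's lemma, that event has probability at most $C\sqrt\eta$ for every $\eta$. Hence $V_k\uparrow\infty$ almost surely.

Add independent tasks at rate $\Delta=\lambda'-\lambda_c$. This can only raise the executed priorities. An added task lying in the region $U_t$ of the critical queue therefore cannot have been executed by step $t$. So step $t$ is empty in the enlarged queue only if it is empty in the critical queue and $U_t$ contains no added task.

For $n>k$, the measure of $U_{S_n}$ is at least a copy of $V_k$ built from the last $k$ cycles. This copy is independent of $S_{n-k}$. Therefore
$$L(T;\lambda')\le k+\sum_{n>k}\Pr(S_{n-k}\le T)\,\mathbb Ee^{-\Delta V_k}
=k+L(T;\lambda_c)\,\mathbb Ee^{-\Delta V_k}.$$
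We divide by $T^{1-\beta}$, use (25), and let first $T$ and then $k$ tend to infinity. This gives $L(T;\lambda')=o(T^{1-\beta})$. Hence (21) holds, which proves part (iii) and completes the proof of the theorem. $\square$

## III. Implications for Empirical Analysis

Reference [14] fitted tail exponents of about $2.7$ and $3.2$ to processing times in Physical Review journals, and interpreted them through the single-task relation $\alpha=2+\beta$. In the present model, $\alpha>2$ occurs exactly in the free phase. There the other manuscripts on a referee's desk affect the leading tail only through the factor $1/g$ in Eq. (5). The tail relation used in Ref. [14] thus remains valid for a busy referee.

Exponents between $1$ and $2$ correspond instead to a jammed agent, for whom $\beta=\alpha-1$. For example, $\beta=1/2$ gives the value $\alpha=3/2$ reported for letters [2], throughout the nonempty interval $\lambda_c<\lambda<1$. This requires no tuning of the load to capacity, and no task is abandoned. These are statements about the model, which we have not fitted to data.

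## IV. Conclusion

We have studied a Poisson stream of tasks whose priorities grow as a power of their age and which compete with random distractions. For $\beta\ge1$, the single-task exponent $2+\beta$ holds at every load below capacity. For $\beta<1$, it holds below a rate $\lambda_c\asymp d^{-\beta/(1+\beta)}$, so that distant deadlines allow even a light load to jam the agent. When $\lambda_c<1$, the probability of an empty list vanishes exactly where the priority floor appears. The exponent equals $2$ at that point and $1+\beta$ beyond it.

We have not determined the exact value of $\lambda_c$, nor whether $\lambda_c<1$ for every $d\ge1$ when $1/2<\beta<1$. Our estimates for $g$ and $h$ near $\lambda_c$ are upper bounds only. The bounded priorities and the stochastic selection rule of Ref. [14] remain to be studied with a stream of tasks.
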